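\documentclass[11pt]{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\ReLU}{\operatorname{ReLU}}

\begin{document}
\begin{center}
{\huge On the Computational Power of RNNs\\[4pt] with Two Hidden Nodes}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
{\bf\large ABSTRACT}
\end{center}

Korsky and Berwick proved that, after a relabeling, every context-free language is recognized by a ReLU recurrent neural network (RNN) with $6+2nr$ hidden nodes, where $n$ and $r$ depend on the language. For the Gated Recurrent Unit (GRU) they needed $8+2nr$ nodes, infinite weights and a nonlinear output. How many nodes are really necessary? We prove that two suffice for both architectures, with finite weights, no output nonlinearity, and a relabeling that erases nothing. For ReLU RNNs that accept by output zero, two is optimal even among networks with arbitrary real weights. Three ReLU nodes, or six GRU nodes, reach every language in nondeterministic linear time. If the relabeling of Korsky and Berwick must be kept, we lower $6+2nr$ to $2r+2$, which is optimal up to a constant factor when $n\ge 3r$.

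\section*{Introduction}

The nested structure of natural language is commonly described by context-free grammars, and one would like to know how large a recurrent network must be to handle it. Korsky and Berwick [1] approached this through the Chomsky--Sch\"utzenberger Theorem. It writes a context-free language as the image, under a homomorphism that they call a relabeling, of $D_n\cap R$. Here $D_n$ is the Dyck language on $n$ types of parentheses and $R$ has a deterministic finite automaton (DFA) with $r$ states. Their main results [1, Theorems 1.11 and 2.13] recognize $D_n\cap R$ with $6+2nr$ ReLU nodes or $8+2nr$ GRU nodes. They ask whether the infinite weights of the GRU can be removed, and whether the two theorems extend to Turing recognizable languages.

Small networks have been studied in several neighboring models. Siegelmann and Sontag [2] built a universal network of fixed size, which keeps computing after its input ends. \v{S}\'{\i}ma [3] simulates deterministic pushdown automata with two analog neurons, assisted by a network of binary neurons. Bournez, Cohen and Wurm [4] simulate Turing machines by iterating a deep ReLU network of width four. For networks that apply one layer per token, the constructions for pushdown automata [5], bounded Dyck languages [6] and finite automata (see [7]) all grow with the object simulated.

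The closest work besides [1] is that of Moore [8] and Tabor [9], who recognize context-free languages nondeterministically by piecewise linear maps. Their nondeterminism plays the role of our relabeling. In those models, however, each letter has its own map, with as many pieces and slopes as it needs. A simple RNN has one recurrent matrix for all letters and one breakpoint per node. These results therefore do not determine the number of hidden nodes that is needed.

We determine that number. Our relabelings send each letter to a single letter, so the network takes exactly one step per symbol of the original word. We prove the following.
\begin{itemize}
\item Every context-free language is a relabeling of the $\{0\}$-language of a ReLU RNN with two hidden nodes, and one node is not enough (Theorems 1.6 and 1.7).
\item Three nodes suffice for all of nondeterministic linear time (Theorem 1.9).
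\item The language $D_n\cap R$ itself needs at most $2r+2$ nodes, and sometimes $\Omega(r)$ (Theorem 1.11).
\item GRUs with finite weights and linear output need at most two nodes for context-free languages and six for nondeterministic linear time (Theorem 2.5).
\end{itemize}
If the relabeling may erase letters, as it does in the classical Chomsky--Sch\"utzenberger Theorem, both architectures reach every Turing recognizable language (Corollary 1.10 and Proposition 2.6).

\section{Simple RNNs}

A {\it simple RNN} over an alphabet $\Delta$ is given by
$$ h_t=\ReLU(W_xx_t+W_hh_{t-1}+b_h),\qquad o_t=W_oh_t+b_o\in\mathbb R, $$
where $x_t$ is the one-hot vector of the $t$th letter. Each letter can thus add a constant vector of our choice inside the ReLU. Arithmetic is exact, and we count the initial vector $h_0$ among the weights. As in [1], the {\it $S$-language} of a network is the set of words whose last output lies in $S$. The empty word $\varepsilon$ is judged by $o_0$. Throughout this section $S=\{0\}$.

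A {\it relabeling} is a homomorphism $\varphi:\Delta^*\to\Sigma^*$ that sends every letter to a letter, called its {\it label}. An {\it erasing relabeling} may also send letters to $\varepsilon$. We also call $\varphi(K)$ a relabeling of the language $K$.

We store a stack in the digits of a number, as in [2], with one node for pushing and one for popping, as in [1]. The remaining nodes of [1] detect errors and run the DFA. We will make the two stack nodes do both jobs.

Fix integers $M\ge\top\ge1$. A {\it stack} is a sequence $d=(d_1,d_2,\dots)$ of integers in $[0,M]$, all but finitely many equal to $\top$. Its top entry is $d_1$. There are two kinds of instructions, with nonnegative integer parameters.
\begin{itemize}
\item $\mathrm{push}(g,a,b)$, where $g\ge 1$, $g-1+a\le M$ and $b\le M$, is {\it legal} if $d_1<g$. It produces $(b,d_1+a,d_2,\dots)$. We say that it {\it acts on} the entry $d_1$.
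\item $\mathrm{pop}(m)$, where $m\le M$, is legal if $d_1=m$. It produces $(d_2,d_3,\dots)$.
\end{itemize}
A {\it program} consists of an initial stack $d^0$ and an instruction for each letter of $\Delta$. A word is legal if its instructions are legal in turn, starting from $d^0$. It is {\it successful} if it is legal, ends with a pop, and leaves the stack $\top^\omega=(\top,\top,\dots)$.

{\bf Lemma 1.1}. For every program there is a simple RNN with two hidden nodes and rational weights that accepts a nonempty word if and only if the word is successful. We may choose whether it accepts $\varepsilon$.

{\it Proof}. Let $B\ge16(M+1)$ be a power of two, and put
$$ v(d)=\sum_{j\ge1}4d_jB^{-j}\in(0,1/4),\qquad \tau=v(\top^\omega)=\frac{4\top}{B-1}. $$
We have $Bv(d)=4d_1+v(d_2,d_3,\dots)$. So stacks with different top entries have values more than $3/B$ apart, and $v$ is injective. Since $B-1$ is odd and $0<\tau<1$, the number $\tau$ is not a dyadic rational. Associate two functions with each instruction:
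\begin{align*}
\mathrm{push}(g,a,b):&\quad P_1(s)=s/B+4b/B+4a/B^2, & P_2(s)&=Bs-4g+2,\\
\mathrm{pop}(m):&\quad P_1(s)=s/B-1, & P_2(s)&=Bs-4m.
\end{align*}
The slopes do not depend on the instruction. Hence, with $s_t=h_{1,t}+h_{2,t}$, the equations
$$ h_{i,t}=\ReLU(P_i(s_{t-1}))\quad(i=1,2),\qquad o_t=h_{2,t}-\tau $$
define a simple RNN. Take $h_0=[v(d^0)\ \ 0]^T$ to reject $\varepsilon$, or $h_0=[v(d^0)-\tau\ \ \tau]^T$ to accept it.

Suppose $s=v(d)$, and write $d'$ for the result of a legal instruction. The possibilities are
$$
\begin{array}{l|c|c}
 & P_1(s) & P_2(s)\\ \hline
\text{push},\ d_1<g & v(d') & <-1\\
\text{pop},\ d_1=m & <-1/2 & v(d')\\
\text{push},\ d_1\ge g & >0 & \ge2\\
\text{pop},\ d_1>m & <-1/2 & \ge4\\
\text{pop},\ d_1<m & <-1/2 & <-3
\end{array}
$$
By the first two rows, a nonempty legal word with final stack $d$ leads to $[v(d)\ \ 0]^T$ if it ends with a push, and to $[0\ \ v(d)]^T$ if it ends with a pop. It is accepted exactly when it is successful.

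In any other word, consider the first illegal instruction. In the third and fourth rows it makes $h_{2,t}\ge1$. This persists, because $s\ge1$ implies $P_2(s)\ge B-4(M+1)\ge1$ for every instruction. In the last row it makes $h_t=0$. All coefficients of $P_1$ and $P_2$ are dyadic, so all later hidden values are dyadic. In either case the second node never again equals $\tau$.\qed

{\bf Corollary 1.2}. For every $n$, the language $D_n$ is the $\{0\}$-language of a simple RNN with two hidden nodes and rational weights. Its output is always greater than $-1$.

{\it Proof}. Take $M=\top=n+1$ and $d^0=\top^\omega$. Assign $\mathrm{push}(M+1,0,i)$ to $(_i$ and $\mathrm{pop}(i)$ to $)_i$, and accept $\varepsilon$.\qed

To pass to arbitrary context-free languages we need a normal form.

{\bf Theorem 1.3} (Double Greibach normal form [10]). Every context-free language not containing $\varepsilon$ has a grammar whose rules have the forms $A\to a$ and $A\to aA_1\cdots A_kb$, where $k\ge0$, the $A_j$ are nonterminals, and $a,b$ are terminals.

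Call a grammar {\it bracketed} if its start symbol $A_0$ occurs on no right side and its rules are of the following two kinds. The {\it start rules} have the form $A_0\to A_1\cdots A_k$ with $k\ge1$, or $A_0\to A_1\cdots A_kb$ with $k\ge0$. The {\it inner rules} have the form $A\to aA_1\cdots A_kb$ with $A\ne A_0$ and $k\ge0$. The first part of the next lemma is due to Okhotin [11], who used it for a non-erasing Chomsky--Sch\"utzenberger Theorem.

{\bf Lemma 1.4}. A context-free language of nonempty words of even length can be generated from a nonterminal by inner rules alone. For every context-free $L$, the language $L\setminus\{\varepsilon\}$ has a bracketed grammar in which each start rule has at most one nonterminal on its right side.

{\it Proof}. For the first claim, apply Theorem 1.3 over the alphabet of pairs $[ab]$ of letters. Replace $A\to[ab]$ by $A\to ab$. Replace $A\to[ab]A_1\cdots A_k[cd]$ by $A\to aA'd$ and $A'\to bA_1\cdots A_kc$, with $A'$ new.

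For the second claim, let $A_\varepsilon$ generate the nonempty words of even length in $L$. For each letter $b$, let $A_b$ generate the nonempty words $w$ of even length with $wb\in L$. Use the start rules $A_0\to A_\varepsilon$ and $A_0\to A_bb$, together with $A_0\to b$ for each letter $b\in L$.\qed

We now turn a bracketed grammar into a program. The idea is that a stack entry records, in binary, which children of a node of the parse tree have been visited. The test in a push forces the bits to be set in increasing order, and the test in a pop checks that the right bits were set.

A rule $p$ with $k$ nonterminals on its right side has {\it slots} $(p,1),\dots,(p,k)$, which {\it hold} these nonterminals. An inner rule has one more slot $(p,0)$, which holds nothing. Number all slots $0,\dots,I-1$ so that the slots of each rule appear in order and the slots of start rules come before all others. We identify a slot with its number. Put
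$$ m_p=\sum_{i\text{ a slot of }p}2^i,\qquad \top=2^{I+1},\qquad M=2\top,\qquad d^0=(0,\top,\top,\dots). $$
We call the first entry of $d^0$ the {\it root}. If $i$ is the last slot of a start rule $p$ that has no terminal, call $i$ {\it closing} and put $a_i=\top-(m_p-2^i)$. For all other slots put $a_i=2^i$. The alphabet $\Delta$ has the following letters.
\begin{itemize}
\item For each slot $i$ and each inner rule $q$ whose left side is held by $i$, a letter $\langle i,q\rangle$. Its instruction is $\mathrm{push}(2^i,a_i,2^{(q,0)})$, which we call a push {\it through} $i$. Its label is the first terminal of $q$.
\item For each rule $p$ that ends in a terminal, a letter $\bar p$. Its instruction is $\mathrm{pop}(m_p)$, and its label is that terminal.
\end{itemize}
The {\it traversal} of a subtree that fills slot $i$ and begins with rule $q$ is $\langle i,q\rangle$, followed by the traversals of its subtrees in order, followed by $\bar q$. The traversal of a full parse tree with start rule $p$ consists of the traversals of its subtrees, followed by $\bar p$ if that letter exists. The labels of a traversal spell the word that the tree derives.

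{\bf Lemma 1.5}. The successful words of this program are exactly the traversals of full parse trees. Moreover, the following hold along every legal word.
\begin{itemize}
\item[(a)] Pushes through slots of start rules act only on the root, and there are at most $I$ of them.
\item[(b)] No instruction follows the removal of the root.
\item[(c)] One of the top two entries is nonzero, and the top entry is $\top$ only if the stack is $\top^\omega$.
\end{itemize}

{\it Proof}. By induction on the subtree, a traversal in slot $i$ is legal on any stack with top entry below $2^i$, and its net effect is to add $a_i$ to that entry. The traversal of a full tree therefore either raises the root to $m_p$ and pops it, or raises the root to $\top$. It is successful.

Now consider any legal word. No instruction is legal on a top entry of size at least $2^I$. A push through a closing slot makes the entry it acts on at least $2^I$. A push through any other slot $i$ sets bit $i$ of that entry, and this bit is higher than all bits already present. An entry created by $\langle i,q\rangle$ starts at $2^{(q,0)}$, which is too large for a push through a slot of a start rule. So it stays in $[1,2^I)$. These facts give (a), (b) and (c).

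Suppose the word is successful. Then every entry created by a letter $\langle i,q\rangle$ is eventually popped. Only $m_q$ contains the bit $(q,0)$, so it is popped by $\bar q$. The pushes acting on it therefore went through exactly the slots $(q,1),\dots,(q,k)$, in this order. By induction on length, the part of the word from the creation of this entry to its removal is a traversal in slot $i$.

No push goes through a slot $(q,0)$, so the root is not popped by an inner rule. Hence either it is popped by $\bar p$ for a start rule $p$, or it becomes $\top$ through the closing slot $i$ of a start rule $p$. In the second case its previous value was $m_p-2^i$. In both cases the pushes acting on the root went through exactly the slots of $p$, in order. Nothing is legal once the stack is $\top^\omega$, so the word is the traversal of a full tree.\qed

Lemmas 1.1, 1.4 and 1.5 together give our first main theorem.

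{\bf Theorem 1.6}. Every context-free language is a relabeling of the $\{0\}$-language of a simple RNN with two hidden nodes and rational weights.\qed

A single node with real weights can already store an entire input. We show next that it cannot retrieve enough of it.

{\bf Theorem 1.7}. The language $D_2$ is not a relabeling of the $\{0\}$-language of any simple RNN with one hidden node and real weights.

{\it Proof}. Suppose it is, and write the update on a letter $x$ as $h\mapsto\ReLU(\lambda h+c_x)$. The network accepts some words and rejects others, so it accepts exactly when its last hidden value equals a certain number $s$.

Fix $m\ge1$. For each of the $2^m$ strings $u$ of $m$ opening parentheses, choose an accepted word $p_uq_u$ in which $p_u$ is labeled by $u$ and $q_u$ by the $m$ matching closing parentheses. Let $H_u$ be the hidden value after $p_u$. Reading $q_u$ from $H_{u'}$ leads to $s$ only if $u'=u$. In particular the $H_u$ are distinct. Taking $m$ large shows that $\lambda\ne0$.

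Suppose that some argument of the ReLU is at most $0$ while $q_u$ is read from $H_u$. This argument is a monotone function of the starting value, so it is at most $0$ on a half-line with endpoint $H_u$. Every starting value in the half-line then leads to $s$. Thus $H_u$ is the largest or the smallest of our $2^m$ values.

For all other $u$, the run on $q_u$ is affine. Expand $H_u$ forward along $p_u$, starting from the last time the node was $0$, or from $h_0$ if there is no such time. Also expand it backward from $s$ along $q_u$. We get
\begin{equation}\label{two}
H_u=\sum_{j=0}^m\alpha_j\lambda^j=\sum_{j=1}^m\beta_j\lambda^{-j},
\end{equation}
with all $\alpha_j,\beta_j$ in the finite set $C=\{0,h_0\}\cup\{c_x,-c_x,s-c_x:x\in\Delta\}$. At least $2^m-2$ numbers have two such expansions. We reach a contradiction by showing that only polynomially many do.

Choose a basis for the span of $C$ over the field $\mathbb Q(\lambda)$. Each coordinate of $H_u$ satisfies (\ref{two}) with a fixed finite set of coefficients in $\mathbb Q(\lambda)$. So it suffices to treat the case $C\subseteq\mathbb Q(\lambda)$, and we may multiply $C$ by a fixed nonzero element of this field.

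\begin{itemize}
\item Case 1: $\lambda$ is transcendental.
\end{itemize}
We may assume that $C$ consists of polynomials in $\lambda$ of degree at most $D$, for some $D\ge1$. The first expansion shows that $H_u$ is a polynomial, and the second that its degree is below $D$. It is therefore determined by $\alpha_0,\dots,\alpha_{D-1}$, which leaves $O(1)$ possibilities.

\begin{itemize}
\item Case 2: $\lambda$ is algebraic of degree $D$.
\end{itemize}
We may assume that $C$ consists of algebraic integers. For each absolute value on $\mathbb Q(\lambda)$, use the first expansion if $|\lambda|\le1$ and the second otherwise. At the non-archimedean absolute values this gives $|H_u|\le1$, so $H_u$ is an algebraic integer. At the archimedean ones it gives $|H_u|=O(m)$. The archimedean embeddings map the ring of integers onto a lattice in $\mathbb R^D$, so there are $O(m^D)$ possibilities.\qed

One more node takes us far beyond the context-free languages. Let $\mathrm{NLIN}$ be the class of languages accepted in linear time by nondeterministic multitape Turing machines. It contains all finite intersections of context-free languages and, by padding, some NP-complete languages.

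{\bf Theorem 1.8} (Book and Greibach [12]). Every language in $\mathrm{NLIN}$ is a relabeling of an intersection of three context-free languages.

Two nodes give us only one stack, so we will fold the word into thirds and check the three languages one after another. A third node records the string checked in each pass. Clipping this node to $0$ drops its contents underneath the stack, where the three records cancel exactly when the strings agree.

{\bf Theorem 1.9}. Every language $L\in\mathrm{NLIN}$ is a relabeling of the $\{0\}$-language of a simple RNN with three hidden nodes and rational weights.

{\it Proof}. {\it The grammar.} Every word of length at least $14$ factors uniquely as
$$ f_1w_1f_2w_2f_3w_3f_4, $$
where $|f_1|=|f_2|=|f_3|=2$, $2\le|f_4|\le7$, and $w_1,w_2,w_3$ have the same positive even length. There are finitely many tuples $f=(f_1,\dots,f_4)$. For each one, let $L_f\subseteq(\Sigma^3)^+$ consist of the words of even length whose three tracks $w_1,w_2,w_3$ give a word of $L$ in this way.

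Clearly $L_f\in\mathrm{NLIN}$. By Theorem 1.8, $L_f=\pi_f(K_{f,1}\cap K_{f,2}\cap K_{f,3})$ for a relabeling $\pi_f$ and context-free languages $K_{f,i}$. We may assume that these contain only nonempty words of even length, and that their letters are integers in $[1,N-1]$ for a common $N$. Put $(\nu_1,\nu_2,\nu_3)=(1,N,-N-1)$.

Our terminals are letters of $\Sigma$ carrying a tag, which is {\it idle}, {\it begin}, or an integer. For $i\le3$ and $z\in K_{f,i}$, form a tagged word as follows. It starts with the two letters of $f_i$, tagged idle and begin. Then, for each letter $\gamma$ of $z$, comes the $i$th component of $\pi_f(\gamma)$, tagged $\nu_i\gamma$. By Lemma 1.4, a nonterminal $A_{f,i}$ generates these words by inner rules. Let $A_{f,4}$ generate the longest prefix of $f_4$ of even length, tagged idle. Take the start rule
$$ A_0\to A_{f,1}A_{f,2}A_{f,3}A_{f,4}, $$
with the last letter of $f_4$ appended, tagged idle, if $|f_4|$ is odd. Add the rules that Lemma 1.4 gives for the nonempty words of $L$ of length below $14$, with all tags idle.

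{\it The network.} Form the program of this bracketed grammar. Take $B$, $P_1$, $P_2$ and $\tau$ as in Lemma 1.1, with $B\ge N^2$, and put $\theta=B^{-7}$. Call a letter $\langle(p,j),q\rangle$ a {\it drop} if $p$ is a start rule and $j\ge2$. For a drop $x$ put $e_x=-\theta/B$. For any other letter $x$ put
$$ e_x=0,\qquad e_x=\theta,\qquad\text{or}\qquad e_x=\theta\left(1+\frac{c-1}{B}\right), $$
according as its tag is idle, begin, or the integer $c$. These three values lie in $[0,2\theta]$.

The hidden nodes are $h_1,h_2,y$. On reading $x$ at time $t$, put $s_{t-1}=h_{1,t-1}+h_{2,t-1}-y_{t-1}$ and $u_t=y_{t-1}/B+e_x$, and let
$$ h_{i,t}=\ReLU(P_i(s_{t-1})+u_t),\qquad
y_t=\begin{cases}\ReLU(u_t-1),&x\text{ is a drop}\\ \ReLU(u_t),&\text{otherwise.}\end{cases} $$
This is a simple RNN. The output is $o_t=h_{2,t}-\tau$. Set $y_0=0$, and initialize $h_1,h_2$ as in Lemma 1.1 so that $\varepsilon$ is accepted exactly when $\varepsilon\in L$. On every input, $y_t$ is dyadic, $0\le y_t\le4\theta$, and $|u_t|\le4\theta$. We have $y_t=0$ at a drop and $y_t=u_t$ otherwise.

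{\it The stack still works.} After a legal prefix of length $t$, let $d^t$ be the stack, and let $H_t$ be the number of pushes minus the number of pops. We claim that
\begin{equation}\label{dust}
\xi_t:=s_t-v(d^t)=B^{1-H_t}\sum_{j\le t,\ j\text{ the time of a drop}}u_j.
\end{equation}
This holds at $t=0$. Suppose it holds at $t$. By Lemma 1.5 there are at most $I\le B/4$ drops, and $H_t\ge-1$. Hence $|\xi_t|\le B^3\theta=B^{-4}$. At the next step, the arguments of the first two ReLUs differ by less than $2B^{-3}$ from their values in the table of Lemma 1.1.

If the next instruction is legal, Lemma 1.5(c) gives $v(d^{t+1})\ge4B^{-2}$, so the same single node is positive as in the table. Thus a pop multiplies $\xi$ by $B$, and a push divides it by $B$. A drop also adds $u_{t+1}$, and by Lemma 1.5(a) it has $H_{t+1}=1$. This proves (\ref{dust}).

If the next instruction is illegal, then $h_{2,t+1}\ge1$ or $h_{1,t+1}=h_{2,t+1}=0$. The first condition persists, since it implies $s\ge1/2$ and so $P_2(s)+u\ge B/2-4(M+1)-1\ge1$. The second makes all later hidden values dyadic. So illegal words are rejected.

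A legal word ending with a push has $h_{2,t}=0$ and is rejected. One ending with a pop has output $v(d^t)-\tau+\xi_t+y_t$. If it is not successful, Lemma 1.5(c) gives $|v(d^t)-\tau|>3/B$, and it is rejected too.

{\it The records cancel.} It remains to consider traversals of parse trees. Each ends with $y_t=0$, so by (\ref{dust}) it is accepted exactly when the values $u_j$ at its drops sum to $0$. The short words have no drops and are accepted.

Any other tree determines a tuple $f$ and words $z_i\in K_{f,i}$ for $i=1,2,3$. For $z=\gamma_1\cdots\gamma_m$ write $[z]=\sum_j\gamma_jB^{j-m-1}$. In the $i$th subtree the node $y$ equals $0$ after the first letter, $\theta$ after the second, and $\theta(1+\nu_i[z_i])$ after the last. The next letter is a drop, with $u=\theta\nu_i[z_i]/B$. So the word is accepted if and only if
$$ [z_1]+N[z_2]-(N+1)[z_3]=0. $$
Pad the $z_i$ on the left with zeros to a common length. Each power of $B$ in this sum has a coefficient $\gamma+N\gamma'-(N+1)\gamma''$ with $0\le\gamma,\gamma',\gamma''<N$. These are integers of absolute value below $B$, so the sum vanishes only if they all do. The equation $\gamma-\gamma''=N(\gamma''-\gamma')$ forces $\gamma=\gamma'=\gamma''$. Hence the word is accepted exactly when $z_1=z_2=z_3$. Labeling each letter by its terminal without the tag, we obtain precisely $L$.\qed

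{\bf Corollary 1.10}. A language is Turing recognizable if and only if it is an erasing relabeling of the $\{0\}$-language of a simple RNN with three hidden nodes and rational weights.

{\it Proof}. Given a Turing machine, the set of words $w\#^k$ such that it accepts $w$ within $k$ steps lies in $\mathrm{NLIN}$. Apply Theorem 1.9 and erase $\#$. Conversely, the $\{0\}$-language of a rational network is decidable, so its image can be enumerated.\qed

So far we have chosen the relabeling together with the network. Finally we consider the case in which $D_n\cap R$ is prescribed and must be recognized as it stands.

{\bf Theorem 1.11}. If $R$ has a DFA with $r$ states, then $D_n\cap R$ is the $\{0\}$-language of a simple RNN with $2r+2$ hidden nodes and rational weights. For all $r\ge2$ and $n\ge3r$ there is such an $R$ for which at least $r/504$ hidden nodes are necessary, even with real weights.

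{\it Proof}. Let the states be $1,\dots,r$, with transition function $\delta$. Given $f:\{1,\dots,r\}\to[0,r]$, put
$$ c_0=1-\frac{f(1)}r\le1,\qquad c_j=j+\frac12-(-1)^j\,\frac{f(j+1)-f(j)}{2r}\in[j,j+1]\quad(1\le j<r). $$
The lines $\ell_j(q)=f(j)+(-1)^{j-1}r(q-j)$ satisfy $\ell_1(q)=r(q-c_0)$ and $\ell_{j+1}(q)-\ell_j(q)=2r(-1)^j(q-c_j)$. Telescoping gives
$$ f(q)=r\ReLU(q-c_0)+2r\sum_{j=1}^{r-1}(-1)^j\ReLU(q-c_j)\qquad(q=1,\dots,r). $$
Only the constants $c_j$ depend on $f$, so the input letter $x$ can select $f$. Use one bank of $r$ nodes with $f=\delta(\cdot,x)$. The current state $q$ is then a fixed linear function of this bank, and can be fed to the next step. Use a second bank with $f(q)=0$ if $\delta(q,x)$ is accepting and $f(q)=1$ otherwise. Initialize the first node of each bank to give the correct value for $\varepsilon$, and the other nodes to $0$. Add the value of the second bank to the output of the network of Corollary 1.2. The sum vanishes exactly on $D_n\cap R$.

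For the lower bound, let $1$ be the initial state and the only accepting state. Let closing parentheses fix every state. For $i,j\le r$, let $(_i$ send every state to $i$, and let $(_{r+j}$ send $j$ to $1$ and all other states to $2$. For $l>2r$, let $(_l$ act by an arbitrary function $f_l$. The word
$$ (_i\,)_i\,(_l\,)_l\,(_{r+j}\,)_{r+j} $$
lies in $D_n\cap R$ exactly when $f_l(i)=j$. So on at most $nr^2$ test words of length $6$, these languages show at least $r^{rn/3}$ membership patterns.

Suppose that $d\le r$ nodes suffice for all of them. We count patterns layer by layer, as in [14]. The network has $d^2+2nd+3d+1\le k:=3nd$ weights. By Warren's bound in the form of [13], $m\ge k$ real polynomials of degree at most $D$ in $k$ variables have at most $(8eDm/k)^k$ sign patterns in $\{-,0,+\}^m$. Once the signs at earlier steps are fixed, the arguments of the ReLUs at a given step, over all test words, are at most $m:=nr^2d$ polynomials of degree at most $8$ in the weights. The same holds for the outputs. Six steps and the output therefore allow at most
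$$ (64er^2/3)^{7k}\le r^{56k}=r^{168nd} $$
patterns, where we used $64e/3<2^6$. Hence $d\ge r/504$.\qed

{\bf Discussion 1.12}. Theorem 1.11 shows that no constant number of nodes is possible without the freedom to relabel. Here, as in [1], the relabeling depends on the language and supplies nondeterministic guesses, which the network verifies. The alphabet $\Delta$ and the bit lengths of the weights grow with the grammar, while the hidden layer does not.

\section{Gated RNNs}

We use the GRU of [1], with a linear output:
\begin{align*}
z_t&=\sigma(W_zx_t+U_zh_{t-1}+b_z),\qquad r_t=\sigma(W_rx_t+U_rh_{t-1}+b_r),\\
h_t&=z_t\circ h_{t-1}+(1-z_t)\circ\tanh(W_hx_t+U_h(r_t\circ h_{t-1})+b_h),\qquad o_t=W_oh_t.
\end{align*}
Here $\sigma$ is the logistic sigmoid and $\circ$ is the entrywise product. Take two nodes, $U_z=U_r=0$, and
$$ U_h=\begin{bmatrix}0&-1\\1&-1\end{bmatrix},\qquad W_o=[-1/2\ \ 1]. $$
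With finite weights, each letter $x$ can choose any $z_1,z_2,r_1,r_2\in(0,1)$ and $u_1,u_2\in(-1,1)$. It then acts on $h=[h_1\ \ h_2]^T$ by
\begin{equation}\label{gru}
F_x(h)_i=z_ih_i+(1-z_i)\tanh\left(\tanh^{-1}(u_i)+\ell_i\right),\qquad \ell_1=-r_2h_2,\quad \ell_2=r_1h_1-r_2h_2.
\end{equation}

We borrow from [1] the idea of shrinking the state at every step, so that $\tanh$ is nearly linear. In [1], infinite weights are then needed to notice an error in the tiny state. We avoid having to notice errors when they occur. The stack will be an element of a free group, in which an error leaves a permanent trace, and this element will be stored in the direction of $h$. Only the last letter performs a test. Free groups are a classical substitute for a stack; see [15].

Take a grammar as in Theorem 1.3, and call its nonterminals {\it old}. Replace each rule $A\to aA_1\cdots A_kb$ by $A\to aA_1\cdots A_kE_b$, where the new nonterminal $E_b$ has the single rule $E_b\to b$. Every rule now has the form $X\to a\pi$ for a string $\pi$ of nonterminals. If $\pi\ne\varepsilon$, then $X$ is old and $\pi$ ends in a new nonterminal.

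For each rule $X\to a\pi$, introduce an {\it ordinary} letter $x$ labeled $a$. Give it the element $\gamma(x)=\pi X^{-1}\ne1$ of the free group on the nonterminals. For each rule $X\to a$, also introduce a {\it final} letter labeled $a$, with {\it target} $X$. Fix an old nonterminal $X_0$ as start symbol. A word is {\it well-formed} if it consists of ordinary letters followed by one final letter. It is {\it correct} if, in addition, its rules form a leftmost derivation of a terminal word from $X_0$. The labels of the correct words are exactly the words generated by $X_0$.

{\bf Lemma 2.1}. A well-formed word $x_1\cdots x_tx_{t+1}$ whose final letter has target $X$ is correct if and only if $\gamma(x_t)\cdots\gamma(x_1)X_0=X$.

{\it Proof}. Follow the reduced word $\omega$ of the product as the factors are applied. We claim that no old nonterminal in $\omega$ is ever directly followed by an inverse generator. Consider a rule $Y\to a\pi$.

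If $\omega=Y\omega'$, the new product is $\pi\omega'$. This is reduced: when $\pi\ne\varepsilon$, the symbol $Y$ is old, so $\omega'$ does not begin with an inverse. If $\omega$ does not begin with $Y$, the new product is $\pi Y^{-1}\omega$. This is reduced because $\pi$ does not end in $Y$. In both cases the claim is preserved, since $\pi$ does not end in an old nonterminal.

So an inverse generator appears as soon as a rule fails to match the first symbol of $\omega$, and it is never canceled. Until then, $\omega$ is the string of pending nonterminals of the leftmost derivation.\qed

We represent the free group by the standard ping-pong construction. Assign distinct numbers $c(Y)\in\{3,6,\dots,\rho\}$ to the generators and their inverses. Define a homomorphism $\gamma\mapsto G_\gamma\in\mathrm{SL}_2(\mathbb Z)$ on generators by
$$ G_Y=\begin{bmatrix}c(Y)&-c(Y)c(Y^{-1})-1\\1&-c(Y^{-1})\end{bmatrix}. $$
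For inverse generators the same formula holds up to sign. Let $g_\gamma$ be the induced map on ratios $h_1/h_2\in\mathbb R\cup\{\infty\}$, so that $g_Y(s)=c(Y)-1/(s-c(Y^{-1}))$.

{\bf Lemma 2.2}. Let $\gamma\ne1$. Then $g_\gamma$ maps every point outside $(2,\rho+1)$ into $[2,\rho+1]$. Moreover,
$$ \pm G_\gamma=\begin{bmatrix}\alpha&-\beta\\\kappa&-\delta\end{bmatrix} $$
for positive integers $\alpha,\beta,\kappa,\delta$ such that $\alpha/\kappa$, $\beta/\delta$ and $\delta/\kappa$ lie in $[2,\rho+1]$.

{\it Proof}. The map $g_Y$ sends every point at distance at least $1$ from $c(Y^{-1})$, including $\infty$, into $J_Y=[c(Y)-1,c(Y)+1]$. This applies to all points outside $(2,\rho+1)$, and to $J_Z$ whenever $Z\ne Y^{-1}$. Induction along the reduced word proves the first claim. The three ratios are $g_\gamma(\infty)$, $g_\gamma(0)$ and $g_{\gamma^{-1}}(\infty)$, which proves the second.\qed

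Let $\lambda>0$ be a small rational number. From now on, constants in $O(\cdot)$ depend only on the grammar, and never on $\lambda$ or the input. For an ordinary letter $x$, let $M_x=\pm G_{\gamma(x)}$ be the matrix displayed in Lemma 2.2, and set
$$ u_1=u_2=0,\qquad z_1=\lambda\alpha,\qquad r_2=\frac{\lambda\beta}{1-z_1},\qquad z_2=\frac{r_2-\lambda\delta}{1+r_2},\qquad r_1=\frac{\lambda\kappa}{1-z_2}. $$
Since $\beta\ge2\delta$, all four gate values are positive and $O(\lambda)$. Substituting in (\ref{gru}) shows that $F_x(0)=0$ and that the derivative of $F_x$ at $0$ is exactly $\lambda M_x$. The next lemma says that all the nonlinear errors of a run together amount to a small change in its starting point.

{\bf Lemma 2.3}. If $\lambda$ is small enough, then for all ordinary letters $x_1,\dots,x_t$ and all $\|h\|\le1$,
$$ F_{x_t}(\cdots F_{x_1}(h))=\lambda^tM_{x_t}\cdots M_{x_1}(h+e)\qquad\text{for some }e\text{ with }\|e\|\le\|h\|^3. $$

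{\it Proof}. Since $|\tanh(s)-s|\le|s|^3/3$, there is a constant $C$ such that, for ordinary $x$ and $\|h\|\le1$,
$$ \|F_x(h)-\lambda M_xh\|\le C\lambda^3\|h\|^3,\qquad\|F_x(h)\|\le C\lambda\|h\|,\qquad\|M_x^{-1}\|\le C. $$
Let $h^{(j)}$ be the state after $j$ letters, and put $p_j=\lambda^{-j}(M_{x_j}\cdots M_{x_1})^{-1}h^{(j)}$. If $C\lambda\le1$, then $\|h^{(j)}\|\le(C\lambda)^j\|h\|$, and so
$$ \|p_j-p_{j-1}\|\le(C/\lambda)^j\cdot C\lambda^3(C\lambda)^{3(j-1)}\|h\|^3=C^{4j-2}\lambda^{2j}\|h\|^3. $$
For small $\lambda$, the sum over all $j\ge1$ is at most $\|h\|^3$. Take $e=p_t-p_0$.\qed

A final letter uses the second derivative of $\tanh$ to test the direction of $h$. Put
$$ \eta=\frac1{10\rho^2},\qquad v=\lambda[2\eta^2\ \ 1]^T,\qquad\theta=W_ov=\lambda(1-\eta^2). $$
For a final letter $x$ with target $X$, write $c=c(X)$ and set
$$ z_1=2\lambda,\quad z_2=\frac{c\lambda}2,\quad u_i=\frac{v_i}{1-z_i},\quad\mu_i=(1-z_i)(1-u_i^2),\quad r_1=\frac{z_1}{2\mu_2},\quad r_2=\frac{z_2}{\mu_2-\mu_1/2}. $$
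Then $\mu_i=1+O(\lambda)$, $r_1=\lambda+O(\lambda^2)$ and $r_2=c\lambda+O(\lambda^2)$. Taylor's theorem applied to (\ref{gru}) gives
$$ F_x(h)_i=v_i+z_ih_i+\mu_i\ell_i-\mu_iu_i\ell_i^2+O(\lambda^3\|h\|^3). $$
The linear part of $W_oF_x(h)$ is $(\mu_2r_1-z_1/2)h_1+(z_2-(\mu_2-\mu_1/2)r_2)h_2$, which is exactly $0$. So for $\|h\|=O(\lambda)$,
\begin{equation}\label{test}
W_oF_x(h)-\theta=\lambda^3\left(Q_X(h)+O(\lambda)\|h\|^2\right),\qquad Q_X(h)=\eta^2c^2h_2^2-(h_1-ch_2)^2.
\end{equation}
Finally, start the GRU at $\pm4\lambda G_{X_0}[1\ \ 0]^T=\pm4\lambda[c(X_0)\ \ 1]^T$. Then $|o_0|\ge2\lambda>\theta$, and the sign of $o_0$ is ours to choose.

{\bf Lemma 2.4}. If $\lambda$ is small enough, the following hold for every word $w$ of length $m\ge1$, with $\Lambda_m=16\lambda^{2m+3}$.
\begin{itemize}
\item[(a)] If $w$ is correct, then $0<o_m-\theta<\Lambda_m/100$.
\item[(b)] If $w$ is well-formed but not correct, then $o_m-\theta\le-\Lambda_m/8$.
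\item[(c)] If $w$ is not well-formed, then $o_m<\theta$.
\end{itemize}

{\it Proof}. All the $z_i,r_i,u_i$ are $O(\lambda)$, so the state is always $O(\lambda)$. More precisely, it is $O(\lambda^2)$ after an ordinary letter and $v+O(\lambda^2)$ after a final one. In particular, (c) holds when $w$ ends with an ordinary letter.

Let $w$ end with a final letter with target $X$. Direct multiplication gives
$$ Q_X(G_Xk)=\eta^2c(X)^2\left(k_1-c(X^{-1})k_2\right)^2-k_2^2. $$
If $|k_1|\le(\rho+1)|k_2|$, the first term is at most $9\eta^2\rho^4k_2^2=0.09k_2^2$. Hence, for small $\lambda$,
\begin{equation}\label{neg}
|k_1|\le(\rho+1)|k_2|\quad\Longrightarrow\quad Q_X(G_Xk)+O(\lambda)\|k\|^2\le-k_2^2/2.
\end{equation}

Suppose that $w=x_1\cdots x_m$ is well-formed, and put $\omega=X^{-1}\gamma(x_{m-1})\cdots\gamma(x_1)X_0$. By Lemma 2.3, the state before the last letter is $\pm4\lambda^mG_Xk$, where $k=G_\omega p$ and $p=[1\ \ 0]^T+O(\lambda)$. By (\ref{test}),
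$$ o_m-\theta=\Lambda_m\left(Q_X(G_Xk)+O(\lambda)\|k\|^2\right). $$
If $w$ is correct, then $\omega=1$ by Lemma 2.1. The expression in parentheses is then $\eta^2c(X)^2+O(\lambda)$, which lies in $(0,1/100)$. This proves (a).

If $w$ is not correct, then $\omega\ne1$. The ratio $p_1/p_2$ lies outside $(2,\rho+1)$, so Lemma 2.2 gives $|k_1|\le(\rho+1)|k_2|$. It also gives $|k_2|=\kappa\,|p_1-(\delta/\kappa)p_2|\ge1/2$. Now (\ref{neg}) proves (b).

It remains to treat words with an earlier final letter. Apply Lemma 2.3 from just after the latest such letter. The state before the last letter of $w$ is a nonzero multiple of $G_Xk$, where $k=G_\omega p$ for some $\omega$ and $p=[2\eta^2\ \ 1]^T+O(\lambda)$. Here $|p_1/p_2|\le1$. So $|k_1|\le(\rho+1)|k_2|$, directly if $\omega=1$ and by Lemma 2.2 otherwise. Since $k\ne0$, (\ref{test}) and (\ref{neg}) give $o_m<\theta$.\qed

This brings us to the main theorem for GRUs.

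{\bf Theorem 2.5}. Every context-free language is a relabeling of the $S$-language of a GRU with two hidden nodes, finite weights and linear output, where $S$ is an open half-line. The same holds for every language in $\mathrm{NLIN}$ with six hidden nodes.

{\it Proof}. For a context-free $L$, use a grammar for $L\setminus\{\varepsilon\}$ and take $S=(\theta,\infty)$. By Lemma 2.4, the nonempty accepted words are the correct ones. Choose $o_0$ positive if $\varepsilon\in L$ and negative otherwise.

For $L\in\mathrm{NLIN}$, write $L=\varphi(K_1\cap K_2\cap K_3)$ by Theorem 1.8. Take the disjoint union of grammars for the languages $K_i\setminus\{\varepsilon\}$. Run three copies of its GRU side by side, one for each start symbol. An input letter is a triple of letters with a common label, all ordinary or all final. Add the three outputs and take $S=(3\theta,\infty)$.

The three components of a nonempty input are either all well-formed or all not well-formed. Since $2/100<1/8$, Lemma 2.4 shows that the input is accepted exactly when all three are correct. Handle $\varepsilon$ by giving the three initial outputs the same sign, and compose the labels with $\varphi$.\qed

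If erasing is allowed, two nodes reach further. This follows quickly from a known representation theorem and the usual numerical encoding of Post's correspondence problem [17].

{\bf Proposition 2.6}. Every Turing recognizable language is an erasing relabeling of the $\{0\}$-language of a GRU with two hidden nodes, finite weights and linear output.

{\it Proof}. By [16], the language is an erasing relabeling of $\{w:f_1(w)=af_2(w)\}$ for some letter $a$ and some homomorphisms $f_1,f_2$ that send no letter to $\varepsilon$. Let their target alphabet be $\{1,\dots,B-2\}$. Put $[b_1\cdots b_m]=\sum_jb_jB^{j-m-1}$, which is injective on words. Take $U_z=U_r=U_h=0$. On the letter $x$, give node $i$ the values
$$ z_i=B^{-|f_i(x)|}\in(0,1),\qquad u_i=[f_i(x)]/(1-z_i)\in(0,1). $$
Its update is $h_i\mapsto z_ih_i+[f_i(x)]$. Start the nodes at $0$ and $[a]$. After $w$ they hold $[f_1(w)]$ and $[af_2(w)]$, and we output their difference.\qed

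{\bf Discussion 2.7}. Theorem 2.5 removes the infinite weights and the nonlinear output from [1, Theorem 2.13], along with the dependence of the size on the language. It still relies on exact arithmetic. The linear terms in (\ref{test}) must cancel exactly, and accepted outputs exceed the threshold by an exponentially small amount.

\section{Suggestions for Further Research}

The two nodes of Theorem 1.6 are optimal, but we have not shown the same for the three nodes of Theorem 1.9 or for the GRUs of Theorem 2.5. In particular, we do not know whether two ReLU nodes reach all of $\mathrm{NLIN}$ without erasing. The proof of Theorem 1.7 also uses acceptance at a single output value, and does not cover acceptance in a bounded interval.

For a prescribed language $D_n\cap R$, Theorem 1.11 settles the worst-case order of growth only when $n\ge3r$. It would be interesting to find the exact dependence on both parameters when $n$ is much smaller than $r$.

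\section*{A.1. Two-Node $D_2$ Examples}

For $n=2$, Corollary 1.2 with $B=64$ gives $\tau=4/21$. With the letters in the order $(_1,(_2,)_1,)_2$, the network has $b_h=0$ and
$$ W_x=\begin{bmatrix}1/16&1/8&-1&-1\\-14&-14&-4&-8\end{bmatrix},\quad W_h=\begin{bmatrix}1/64&1/64\\64&64\end{bmatrix},\quad h_0=\begin{bmatrix}0\\4/21\end{bmatrix},\quad o_t=h_{2,t}-\frac4{21}. $$
\begin{itemize}
\item Input $(_2(_1)_1)_2$. The states are $[43/336\ \ 0]^T$, $[1387/21504\ \ 0]^T$, $[0\ \ 43/336]^T$ and $[0\ \ 4/21]^T$. The word is accepted.
\item Input $(_2)_1$. The states are $[43/336\ \ 0]^T$ and $[0\ \ 88/21]^T$. The second node stays at least $1$ on every continuation.
\item Input $(_1)_2$. The states are $[11/168\ \ 0]^T$ and $[0\ \ 0]^T$. The denominator $21$ is lost, and no continuation restores it.
\end{itemize}

\end{document}
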